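# The Exact Minimax Cost of Cost-Aware Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In cost-aware learning, each component of a convex finite sum has its own Lipschitz constant and its own query cost, and the learner wants a given expected error at the least expected total cost. Mohri et al. (2026) proved an upper bound and a lower bound for this problem and left the gap between them open. We determine the dimension-free minimax cost exactly, for any number of components, any Lipschitz constants, any positive costs and any accuracy. It is a rescaled Legendre transform of the solution of a scalar recursion. A variant of SGD that stops at a random time attains this value, and no randomized algorithm does better. As a consequence, the minimax cost is at most $4/9$ of the bound for Cost-Aware SGD, and it falls short of that fraction by at most the cost of one query. If the budget must hold on every run, the optimal fraction is $1$, again up to one query.

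## 1 Introduction

The complexity of a first-order method is usually stated as a number of gradient evaluations. This number is a poor guide when some evaluations are much more expensive than others, as happens with training sequences of different lengths. Mohri, Globerson, Kaplan, Koren and Mansour (2026) therefore study the minimization of $f=\frac1n\sum_i f_i$, where $f_i$ is convex and $G_i$-Lipschitz and a query to it costs $c_i$.

Their main theorem shows that sampling with $p_i^*\propto G_i/\sqrt{c_i}$ minimizes the standard SGD cost bound. Started within distance $R$ of a minimizer, the resulting Cost-Aware SGD reaches expected error $\epsilon$ at expected cost
$$
\mathcal K_{\rm SGD}(\epsilon)=\frac{R^2}{\epsilon^2}\Big(\frac1n\sum_{i=1}^nG_i\sqrt{c_i}\Big)^2 .
$$
Their lower bound assumes $G_i\equiv G$ and $n\ge G^2/\epsilon^2$. It counts only a subset of the components, which may be empty, and it loses a factor of $12800$. They ask for the gap to be closed.

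We close it with an equality. Let $\phi$ vanish on $(-\infty,0]$ and solve
$$
\frac1n\sum_{i=1}^nG_i\sqrt{\phi(s)^2-\phi(s-c_i)^2}=s\qquad(s>0). \tag{1}
$$
We prove that the minimax expected cost, over all randomized algorithms and with no restriction on the dimension, is
$$
\mathcal K^*(\epsilon)=\max_{T\ge0}\Big\{T-\frac{\epsilon}{R}\,\phi(T)\Big\}. \tag{2}
$$

Our contributions are the following.

1. **Countdown SGD (§4.1–4.2).** We give an algorithm that attains (2). Its sampling distribution, step sizes and stopping probability depend on the budget that remains.
2. **Explicit cost bounds (§4.3).** We show that $\frac49\mathcal K_{\rm SGD}-\max_ic_i\le\mathcal K^*\le\frac49\mathcal K_{\rm SGD}$ for all parameters. For widely spread costs, the saving over both the SGD bound and the subset selection bound of Mohri et al. can be arbitrarily large.
3. **A matching lower bound (§4.4).** We construct instances in which all components share one hidden chain of coordinates, and a query uncovers a stretch of the chain whose length is its cost. The same instances determine the minimax cost under a hard budget, up to one query.

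## 2 Related Work

**Importance sampling with costs.** Non-uniform sampling for SGD was analyzed by Needell et al. (2014) and Zhao and Zhang (2015). Chen et al. (2023) introduced heterogeneous sampling costs and optimized over importance-sampling schemes. The closest work is Mohri et al. (2026), whose model we use. Gradient sliding and oracle complexity separation (Lan, 2016; Ivanova et al., 2020) also aim to call expensive oracles less often, mainly for sums of two terms. For equal costs, Woodworth and Srebro (2016) give bounds for finite sums that are tight up to constant or logarithmic factors.

**Exact oracle complexity.** For one $G$-Lipschitz convex function and a fixed number $N$ of queries, the minimax error is $GR/\sqrt{N+1}$ (Nemirovsky and Yudin, 1983; Drori and Teboulle, 2016). Zamani and Glineur (2023) attain it at the last iterate with linearly decaying steps, and Zoll and Grimmer (2026) describe all fixed-step methods that attain it. The expected number of queries is known up to constants (Braun et al., 2017; Obozov and Gasnikov, 2026). We know of no earlier exact result for an expected budget, even for $n=1$.

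**Techniques.** Stopping SGD at a random iteration is an idea of Ghadimi and Lan (2013). Our lower bound starts from the maximum of shifted linear functions of Nemirovski (1994). It hides directions at random, as in Woodworth and Srebro (2016) and Carmon et al. (2020), and it uses a norm term to handle distant queries, as in Diakonikolas and Guzmán (2019). The new ingredients are the cost-dependent windows on a shared chain and the recursion (1), which makes the two bounds meet.

## 3 Problem Formulation

Fix $n\ge1$, $R>0$, and $G_i,c_i>0$ for $i\in[n]$. We write
$$
a_i=\frac{G_i}{n},\qquad \bar G=\sum_ia_i,\qquad A=\sum_ia_i\sqrt{c_i},\qquad c_{\min}=\min_ic_i,\qquad c_{\max}=\max_ic_i,
$$
so that $\mathcal K_{\rm SGD}(\epsilon)=A^2R^2/\epsilon^2$. Norms are Euclidean, and $t_+=\max\{t,0\}$.

An *instance* consists of a dimension $d$, a closed convex set $\mathcal X\subseteq\mathbb R^d$, a point $x_0\in\mathcal X$, and convex $G_i$-Lipschitz functions $f_i$. Their average $f$ must have a minimizer $x^*$ over $\mathcal X$ with $\|x_0-x^*\|\le R$. A query $(i,x)$ with $x\in\mathcal X$ costs $c_i$. It returns $f_i(x)$ and a subgradient $g_i(x)$ of norm at most $G_i$. Our algorithms ignore the function values, and our lower bound allows them.

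An algorithm knows everything except the functions. It may be adaptive and randomized. It is *$\epsilon$-accurate* if, on every instance, it halts almost surely with an output $\hat x\in\mathcal X$ satisfying $\mathbb E[f(\hat x)-f(x^*)]\le\epsilon$. With $\mathcal C$ denoting the total cost of a run, the minimax cost is
$$
\mathcal K^*(\epsilon)=\inf_{\epsilon\text{-accurate algorithms}}\ \sup_{\text{instances}}\ \mathbb E[\mathcal C].
$$
Mohri et al. state their bound with the diameter of $\mathcal X$ in place of $R$. Corollary 4.6 gives the exact value in that parametrization too.

## 4 Countdown SGD

### 4.1 Cost Analysis

The recursion (1) comes from a trade-off. Suppose that $\langle g_i(x),x-x^*\rangle=G_i\theta_i$ with $\theta_i\ge0$. Then the error at $x$ is at most $\sum_ia_i\theta_i$, and paying $c_i$ for a step along $-g_i(x)$ can reduce $\|x-x^*\|^2$ by $\theta_i^2$. Up to scaling, (1) describes the values $\theta_i$ at which every possible query buys the same reduction in error per unit of cost.

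Throughout, we put
$$
\psi=\phi^2,\qquad \theta_i(s)=\sqrt{\psi(s)-\psi(s-c_i)},\qquad q(T)=\sum_ia_i\min\{1,\sqrt{c_i/T}\}.
$$
In this notation, (1) reads $\sum_ia_i\theta_i(s)=s$.

**Lemma 4.1 (Properties of the recursion).** *Exactly one nondecreasing function $\phi$ vanishes on $(-\infty,0]$ and satisfies (1). It has the following properties.*

1. *$\phi$ is convex, and $\phi(s)=s/\bar G$ on $[0,c_{\min}]$.*
2. *Each $\theta_i$ is strictly increasing on $[0,\infty)$.*
3. *$\psi$ is continuously differentiable on $\mathbb R$, and $\psi'>0$ on $(0,\infty)$.*
4. *For every $T>0$,*
$$
\frac{T^3}{3A^2}\le\psi(T)\le\frac{(T+c_{\max})^3}{3A^2}
\qquad\text{and}\qquad
q(T)\le\frac{T}{\phi(T)}\le q(T/3).
$$

The proof is in Appendix A. For $s>0$, define the weights
$$
w_i(s)=\frac{a_i\,\psi'(s-c_i)}{2\theta_i(s)},\qquad W(s)=1+\sum_iw_i(s).
$$

> **Algorithm 1: Countdown SGD with budget $T>0$.**
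>
> Set $\lambda=R/\phi(T)$, $x=x_0$ and $s=T$. Repeatedly choose one of the following actions at random.
>
> - With probability $1/W(s)$, stop and output $x$.
> - With probability $w_i(s)/W(s)$, query $(i,x)$. Then set $x\leftarrow\Pi_{\mathcal X}\big(x-\lambda\theta_i(s)\,g_i(x)/G_i\big)$ and $s\leftarrow s-c_i$.

Since $w_i(s)=0$ whenever $c_i\ge s$, the remaining budget $s$ stays positive. In particular, every run costs less than $T$.

**Proposition 4.2 (Cost and error).** *On every instance, Algorithm 1 satisfies*
$$
\mathbb E[\mathcal C]=T-\frac{\phi(T)}{\phi'(T)},\qquad \mathbb E[f(\hat x)-f(x^*)]\le\frac{R}{\phi'(T)} .
$$

*Proof.* Fix $s>0$, and let $b_i=a_i/(2\theta_i(s))$ and $b=\sum_ib_i$. Differentiating (1) gives $\sum_ib_i(\psi'(s)-\psi'(s-c_i))=1$. Equation (1) itself says that $2\sum_ib_i\theta_i(s)^2=s$. These identities rearrange to
$$
W(s)=b\,\psi'(s),\qquad s+2\sum_ib_i\psi(s-c_i)=2b\,\psi(s). \tag{3}
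$$

Let $\sigma$ be the budget that remains when the algorithm stops. We claim that a run from the state $(x,s)$ satisfies
$$
\mathbb E[\sigma]=\frac{2\psi(s)}{\psi'(s)},\qquad
\mathbb E[f(\hat x)-f(x^*)]\le\Phi(x,s):=\frac{\|x-x^*\|^2+\lambda^2\psi(s)}{\lambda\psi'(s)} . \tag{4}
$$
We use induction on $\lceil s/c_{\min}\rceil$. The same computations cover the base case, in which no $i$ has $c_i<s$.

For the first claim, condition on the first action. Using $w_i(s)=b_i\psi'(s-c_i)$, the induction hypothesis, and the fact that $\psi$ vanishes on $(-\infty,0]$, we get
$$
W(s)\,\mathbb E[\sigma]=s+2\sum_{i:\,c_i<s}b_i\psi(s-c_i)=2b\,\psi(s).
$$
Dividing by $W(s)=b\psi'(s)$ proves the claim.

For the second claim, let $x_i^+=\Pi_{\mathcal X}(x-\lambda\theta_i(s)g_i(x)/G_i)$ for every $i$, including those with $c_i\ge s$. Projection is nonexpansive and $f_i$ is convex, so
$$
\|x_i^+-x^*\|^2\le\|x-x^*\|^2-\frac{2\lambda\theta_i(s)}{G_i}\big(f_i(x)-f_i(x^*)\big)+\lambda^2\theta_i(s)^2 .
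$$
Add $\lambda^2\psi(s-c_i)$ to both sides, multiply by $b_i/\lambda$, and sum over $i$. Since $2b_i\theta_i(s)/G_i=1/n$, this yields
$$
f(x)-f(x^*)+\sum_i\frac{b_i}{\lambda}\Big(\|x_i^+-x^*\|^2+\lambda^2\psi(s-c_i)\Big)\le\frac b\lambda\Big(\|x-x^*\|^2+\lambda^2\psi(s)\Big).
$$
Drop the nonnegative terms with $c_i\ge s$ and divide by $W(s)$:
$$
\frac{f(x)-f(x^*)}{W(s)}+\sum_{i:\,c_i<s}\frac{w_i(s)}{W(s)}\,\Phi(x_i^+,s-c_i)\le\Phi(x,s).
$$
By the induction hypothesis, the left side bounds the expected error. This proves (4).

Finally, $\mathcal C=T-\sigma$ and $2\psi/\psi'=\phi/\phi'$. The choice of $\lambda$ gives $\Phi(x_0,T)\le 2R^2/(\lambda\psi'(T))=R/\phi'(T)$. ∎

### 4.2 Derivation of the Optimal Cost

**Theorem 4.3 (Exact minimax cost).** *For all $n\ge1$ and all positive $G_i$, $c_i$, $R$ and $\epsilon$,*
$$
\boxed{\ \mathcal K^*(\epsilon)=\max_{T\ge0}\Big\{T-\frac\epsilon R\,\phi(T)\Big\}.\ }
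$$
*If $\epsilon\ge R\bar G$, the value is zero. Otherwise, Algorithm 1 with a maximizing $T$ is $\epsilon$-accurate and has expected cost exactly $\mathcal K^*(\epsilon)$.*

*Proof of the upper bound.* Suppose that $\epsilon\ge R\bar G$. Returning $x_0$ is then $\epsilon$-accurate. The maximum is zero, because Lemma 4.1(1) gives $\phi(T)\ge T/\bar G$.

Now suppose that $\epsilon<R\bar G$. By Lemma 4.1, the function $T-\epsilon\phi(T)/R$ is positive for small $T>0$, is differentiable on $(0,\infty)$, and tends to $-\infty$. It therefore has a maximizer $T>0$, and there $\phi'(T)=R/\epsilon$. Proposition 4.2 gives error at most $\epsilon$ and expected cost $T-\epsilon\phi(T)/R$. ∎

The reverse inequality is proved in §4.4.

**Remark.** For integer costs, such as token counts, Algorithm 1 needs $\psi$ and $\psi'$ only at $T,T-1,T-2,\dots$. Each value of $\psi$ is the root of one monotone scalar equation, and (3) then gives $\psi'$. For unit costs, the recursion has the explicit solution $\psi(s)=\bar G^{-2}\sum_{j\ge0}(s-j)_+^2$.

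### 4.3 Cost-Improvement over Baselines

**Corollary 4.4 (Explicit bounds).** *For all parameters,*
$$
\tfrac49\,\mathcal K_{\rm SGD}(\epsilon)-c_{\max}\ \le\ \mathcal K^*(\epsilon)\ \le\ \tfrac49\,\mathcal K_{\rm SGD}(\epsilon), \tag{5}
$$
*and*
$$
\Lambda(\epsilon)\le\mathcal K^*(\epsilon)\le3\Lambda(\epsilon),\qquad\text{where }\ \Lambda(\epsilon)=\sup_{T>0}\,T\Big(1-\frac{\epsilon}{R\,q(T)}\Big). \tag{6}
$$

*Proof.* Write $K=\mathcal K_{\rm SGD}(\epsilon)$. By Lemma 4.1(4),
$$
T-\frac{(T+c_{\max})^{3/2}}{\sqrt{3K}}\le T-\frac\epsilon R\phi(T)\le T-\frac{T^{3/2}}{\sqrt{3K}} .
$$
The right side has maximum $4K/9$, attained at $T=4K/3$. The left side equals $4K/9-c_{\max}$ at $T=4K/3-c_{\max}$. If that value of $T$ is negative, the lower bound in (5) is negative and holds trivially.

For (6), insert $q(T)\le T/\phi(T)\le q(T/3)$ into (2), and replace $T$ by $3T$ in the upper estimate. ∎

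The bounds in (5) differ by the cost of a single query, however large $n$ is. In particular, $\mathcal K^*/\mathcal K_{\rm SGD}\to4/9$ along any sequence of problems with $c_{\max}/\mathcal K_{\rm SGD}\to0$. The bounds in (6) remain informative when one query can cost more than the whole optimal budget.

**Exponentially spread costs.** Let $G_i=R=1$, $c_i=4^i$ and $\epsilon=k/n$, for an integer $1\le k<n$. Mohri et al. observe that their lower bound is vacuous for these costs once $\epsilon>1/(20n)$. We show that
$$
\mathcal K^*(\epsilon)=\Theta(4^{n-k}/k).
$$

For $0\le j\le n$ we have $nq(4^j)=n-j+2-2^{1-j}$. Taking $T=4^{n-k}$ gives $\Lambda\ge4^{n-k}/(k+1)$. For the other direction, let $4^j\le T\le4^{j+1}$ and $l=n-j+2-k$. The expression in (6) is then at most $4^{n-k+3-l}\,l_+/k\le4^{n-k+2}/k$. The estimate for $j=0$ also covers $T<1$, and the expression is negative for $T>4^{n+1}$.

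In comparison, $\mathcal K_{\rm SGD}=\Theta(4^n/k^2)$, which is larger by a factor of order $4^k/k$. The subset selection bound of Mohri et al. must keep a set $I$ of $n-k+l$ components for some $l\ge1$. It then equals $(\sum_{i\in I}2^i)^2/l^2\ge4^{n-k+1}$. Even for the best subset, this exceeds $\mathcal K^*$ by a factor $\Omega(k)$.

### 4.4 Lower Bound

An algorithm with an expected budget may spend very different amounts on different runs. We therefore need one distribution over instances that bounds the error in terms of the cost actually paid. Let $B_+=\{x\in\mathbb R^d:x\ge0,\ \|x\|\le R\}$.

**Theorem 4.5 (Error against realized cost).** *Let $T>0$. Let $h:(-\infty,T]\to[0,\infty)$ be nondecreasing, with $h(0)=0$ and $h(T)=R^2$. Assume that each function*
$$
\delta_i(s)=\sqrt{h(s)-h(s-c_i)}
$$
*is strictly increasing on $[0,T]$, and put $\Delta(s)=\sum_ia_i\delta_i(s)$.*

*For every $\xi>0$ there are a dimension $d$ and a finitely supported distribution over instances with $x_0=0$, such that every randomized algorithm that halts almost surely satisfies*
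$$
\mathbb E[f(\hat x)-f(x^*)]\ \ge\ \mathbb E[\Delta(T-\mathcal C)]-\xi .
$$
*The domain can be any closed convex set containing $B_+$, including $\mathbb R^d$.*

The proof is in Appendix B.

*Proof of the lower bound in Theorem 4.3.* Fix $T>0$, and take $h=\lambda^2\psi$ with $\lambda=R/\phi(T)$. Then $\delta_i=\lambda\theta_i$ is strictly increasing by Lemma 4.1(2), and (1) gives $\Delta(s)=\lambda s_+\ge\lambda s$. Every $\epsilon$-accurate algorithm therefore satisfies
$$
\epsilon\ge\lambda\big(T-\mathbb E[\mathcal C]\big)-\xi .
$$
Hence its expected cost on some instance is at least $T-(\epsilon+\xi)\phi(T)/R$. Let $\xi\downarrow0$ and take the supremum over $T$. ∎

**Corollary 4.6 (Domains of bounded diameter).** *Replace the assumption $\|x_0-x^*\|\le R$ by $\operatorname{diam}\mathcal X\le D$. The minimax cost is then given by (2) with $R=D/\sqrt2$. In particular, it lies between $\frac29D^2A^2/\epsilon^2-c_{\max}$ and $\frac29D^2A^2/\epsilon^2$.*

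*Proof.* By the theorem of Jung (1901), a subset of $\mathbb R^d$ of diameter at most $D$ lies in a ball of radius $D\sqrt{d/(2d+2)}\le D/\sqrt2$. The projection of its center onto $\mathcal X$ is within $D/\sqrt2$ of every point of $\mathcal X$, and we start the algorithm there. For the lower bound, take $\mathcal X=B_+$, which has diameter at most $\sqrt2R=D$. ∎

The last result shows that the factor $4/9$ depends on letting the total cost be random. Let $\mathcal K^{\rm hard}(\epsilon)$ be the infimum of the numbers $B$ for which some $\epsilon$-accurate algorithm has $\mathcal C\le B$ almost surely on every instance.

**Theorem 4.7 (Hard budgets).** *For all parameters, $\ |\mathcal K^{\rm hard}(\epsilon)-\mathcal K_{\rm SGD}(\epsilon)|\le c_{\max}$.*

The proof is in Appendix C. Its upper bound samples from $p^*$, so under a hard budget the distribution of Mohri et al. is optimal among all algorithms, up to one query.

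## 5 Conclusion

One scalar recursion determines the minimax cost of convex cost-aware learning. The same recursion supplies the sampling weights, step sizes and stopping rule of an optimal algorithm, as well as the shape of the hard instances.

**Future Directions.** Our hard instances are high-dimensional, and (2) cannot be the minimax cost in every fixed dimension: for $d=1$, bisection has cost logarithmic in $1/\epsilon$. The lower bound of Mohri et al. already holds for $d=1$, and the dependence of the cost on $d$ is not settled here. We have also not treated their bound for strongly convex objectives, where it would be interesting to find an exact formula.

## Appendix A. Proof of Lemma 4.1

**Existence, uniqueness and convexity.** For $s\in\mathbb R$ and $y\in[0,\infty)^n$, let
$$
H(s,y)=\min\Big\{z\ge\max_iy_i:\ \sum_ia_i\sqrt{z^2-y_i^2}\ge s\Big\}.
$$
This function is nondecreasing in each argument. The geometric mean $\sqrt{(z-y_i)(z+y_i)}$ is jointly concave on $\{z\ge y_i\ge0\}$. Hence the epigraph of $H$ is convex, and so is $H$.

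Set $\phi=0$ on $(-\infty,0]$. Define $\phi$ successively on the intervals $(kc_{\min},(k+1)c_{\min}]$, $k\ge0$, by
$$
\phi(s)=H\big(s,\phi(s-c_1),\dots,\phi(s-c_n)\big). \tag{7}
$$
Identity (7) also holds for $s\le0$. If $\phi$ is convex and nondecreasing on $(-\infty,kc_{\min}]$, then (7) shows that it is so on $(-\infty,(k+1)c_{\min}]$. Both properties therefore hold on $\mathbb R$.

On $[0,c_{\min}]$ we have $\phi(s)=H(s,0)=s/\bar G$. By convexity, $\phi$ is then strictly increasing on $[0,\infty)$. For $s>0$, the constraint $z\ge\max_iy_i$ in (7) is thus slack, so the other constraint holds with equality. This is (1).

The left side of (1) is strictly increasing in $\phi(s)$, so uniqueness follows interval by interval.

**Monotonicity of $\theta_i$.** We have
$$
\theta_i(s)^2=\big(\phi(s)-\phi(s-c_i)\big)\big(\phi(s)+\phi(s-c_i)\big).
$$
For $s>0$, the first factor is positive, and it is nondecreasing by convexity. The second factor is positive and strictly increasing. Together with $\theta_i(0)=0$, this proves part 2.

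**Differentiability.** On $(-\infty,c_{\min})$ we have $\psi(s)=s_+^2/\bar G^2$, which is $C^1$. Suppose that $\psi$ is $C^1$ on $(-\infty,kc_{\min})$, and let $0<s<(k+1)c_{\min}$. Every $\theta_i(s)$ is positive, so the map
$$
(t,z)\mapsto\sum_ia_i\sqrt{z-\psi(t-c_i)}-t
$$
is $C^1$ near $(s,\psi(s))$, with a positive derivative in $z$. By the implicit function theorem, $\psi$ is $C^1$ near $s$. Induction shows that $\psi$ is $C^1$ on $\mathbb R$. For $s>0$ we have $\psi'=2\phi\phi'>0$, since $\phi'\ge1/\bar G$ by convexity.

**A comparison principle.** For a nondecreasing function $\chi:(-\infty,T]\to[0,\infty)$, write
$$
\mathcal L\chi(s)=\sum_ia_i\sqrt{\chi(s)-\chi(s-c_i)}.
$$
We use two implications.

- (a) If $\mathcal L\chi(s)\ge s$ on $(0,T]$, then $\psi\le\chi$ on $(-\infty,T]$.
- (b) If $\mathcal L\chi(s)\le s$ on $(0,T]$ and $\chi(0)=0$, then $\psi\ge\chi$ on $(-\infty,T]$.

Both conclusions hold on $(-\infty,0]$, and we extend them one interval of length $c_{\min}$ at a time. In (a), suppose that $\psi(s)>\chi(s)$ while $\psi(s-c_i)\le\chi(s-c_i)$ for all $i$. Then $s=\mathcal L\psi(s)>\mathcal L\chi(s)$, a contradiction. Reversing the inequalities proves (b).

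**The bounds in part 4.** We take the four inequalities in order.

1. For $\chi(s)=s_+^3/(3A^2)$ and $s>0$, we have $\chi(s)-\chi(s-c_i)\le c_is^2/A^2$. So (b) applies.
2. For $\chi(s)=(s+c_{\max})_+^3/(3A^2)$ and $s>0$, we have $\chi(s)-\chi(s-c_i)\ge c_is^2/A^2$. So (a) applies.
3. The function $\psi$ is convex and vanishes on $(-\infty,0]$, so $\psi(T-c_i)\le(1-c_i/T)_+\psi(T)$. Hence $\theta_i(T)\ge\phi(T)\min\{1,\sqrt{c_i/T}\}$, and (1) gives $T\ge\phi(T)q(T)$.
4. For $0<s\le T$ we have $s^3-(s-c_i)_+^3\le s^2\min\{T,3c_i\}$. So (b) applies to $\chi(s)=s_+^3/(Tq(T/3)^2)$, and it gives $\phi(T)\ge T/q(T/3)$. ∎

## Appendix B. Lower Bound

We prove Theorem 4.5 in four steps. The coordinates of a hidden minimizer are indexed by the possible values of the remaining budget. A query to component $i$ at remaining budget $s$ will reveal nothing about the indices at or below $s-c_i$.

**Step 1: The hard instance.** Let $\mathcal S$ be the set of positive numbers of the form $T-\sum_ik_ic_i$, with integers $k_i\ge0$. This set is finite, and we write $M=|\mathcal S|$. If $s\in\mathcal S$, then $s-c_i$ is either in $\mathcal S$ or nonpositive.

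For $s\in\mathcal S$, let $s^-$ be the next smaller element of $\mathcal S\cup\{0\}$, and put $m_s=\sqrt{h(s)-h(s^-)}$. Telescoping gives
$$
\sum_{r\in\mathcal S}m_r^2=R^2,\qquad\sum_{r\in\mathcal S\cap(s-c_i,\,s]}m_r^2=\delta_i(s)^2\quad(s\in\mathcal S). \tag{8}
$$
Note that $0<\delta_i(s)\le R$ for $s\in\mathcal S$.

Let $d>M$, and draw a uniformly random injection $\pi:\mathcal S\to[d]$. With $\mathbf e_j$ denoting the standard basis vectors, define
$$
u=\sum_{r\in\mathcal S}m_r\mathbf e_{\pi(r)},\qquad
v_{i,s}=\frac1{\delta_i(s)}\sum_{r\in\mathcal S\cap(s-c_i,\,s]}m_r\mathbf e_{\pi(r)},\qquad
\ell_{i,s}(x)=\delta_i(s)-\langle v_{i,s},x\rangle .
$$
By (8), $\|u\|=R$, $\|v_{i,s}\|=1$ and $\ell_{i,s}(u)=0$. The components are
$$
f_i(x)=G_i\max\Big\{0,\ \|x\|-R,\ \max_{r\in\mathcal S}\ell_{i,r}(x)\Big\}.
$$
Each $f_i$ is convex, $G_i$-Lipschitz and nonnegative, and it vanishes at $u\in B_+$. So this is an instance with $x^*=u$ and $f(x^*)=0$. The oracle returns the value and the minimum-norm subgradient of $f_i$, viewed as a function on $\mathbb R^d$.

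For $s\in\mathcal S$, let $f_i^{(s)}$ be defined like $f_i$, with the inner maximum restricted to $r\ge s$. This function depends on $\pi$ only through its values on $\mathcal S\cap(s-c_i,T]$.

**Step 2: Points that miss the hidden coordinates.** Let
$$
\kappa=\tfrac12\min_{i\in[n],\,s\in\mathcal S}\big(\delta_i(s)-\delta_i(s^-)\big)>0,
$$
and fix $0<\gamma\le\kappa/(8R)$. In particular, $\gamma<1/2$.

For $s\in\mathcal S$, call a point $x$ *$s$-blind* if $|x_{\pi(r)}|\le\gamma\|x\|/\sqrt M$ for every $r\in\mathcal S$ with $r\le s$. By Cauchy–Schwarz, such a point satisfies $|\langle v_{i,r},x\rangle|\le\gamma\|x\|$ for all $i$ and all $r\le s$.

We claim that if $x$ is $s$-blind, then
$$
f_i=f_i^{(s)}\ \text{ on the ball of radius }\kappa/2\text{ about }x,\ \text{ for every }i, \tag{9}
$$
and
$$
f(x)\ge\Delta(s)-4\gamma R\bar G. \tag{10}
$$

First suppose that $\|x\|\le4R$. Then $\ell_{i,s}(x)\ge\delta_i(s)-4\gamma R$, which gives (10). Moreover, for $r<s$,
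$$
\ell_{i,r}(x)\le\delta_i(s)-2\kappa+4\gamma R\le\ell_{i,s}(x)-\kappa .
$$

Next suppose that $\|x\|>4R$. Then $\|x\|-R\ge R\ge\delta_i(s)$, which again gives (10). Moreover, for $r<s$,
$$
\ell_{i,r}(x)\le R-2\kappa+\|x\|/2\le(\|x\|-R)-\kappa .
$$

In both cases, every term omitted from $f_i^{(s)}$ lies at least $\kappa$ below a retained term at $x$. All terms are $1$-Lipschitz, so (9) follows.

**Step 3: All queries are blind with high probability.** Fix the random seed of the algorithm, which is independent of $\pi$. The algorithm is now a deterministic map from histories to its next query or its output. On histories where it is undefined, let it output $0$.

Consider a *simulated run* that keeps track of $s=T-(\text{cost so far})$. While $s>0$, a query $(i,x)$ is answered with the value and minimum-norm subgradient of $f_i^{(s)}$. The simulation ends when the algorithm halts or when $s\le0$. It visits each $s\in\mathcal S$ at most once. If it visits $s$, let $y_s$ be the point queried or output there.

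Fix $s\in\mathcal S$. The event that $s$ is visited, and the point $y_s$, depend only on the restriction of $\pi$ to $\mathcal S\cap(s,T]$. To see this, consider a run that visits $s$. Every earlier answer comes from some $f_i^{(s')}$ with $s'-c_i\ge s$, and so it is determined by that restriction. Any injection with the same restriction therefore produces the same run, up to and including $y_s$.

Condition on this restriction. Each $\pi(r)$ with $r\le s$ is then uniform on a set of at least $d-M$ coordinates. At most $M/\gamma^2$ coordinates of $y_s$ exceed $\gamma\|y_s\|/\sqrt M$ in absolute value. Let $E$ be the event that $y_s$ is $s$-blind for every visited $s$. A union bound over $r$ and $s$ gives
$$
\Pr(E^c)\le\beta:=\frac{M^3}{\gamma^2(d-M)} .
$$

On $E$, (9) shows that every simulated answer equals the true answer. By induction on the queries, the true run then agrees with the simulated run until it halts or its cost reaches $T$.

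**Step 4: From blindness to error.** On $E$, if $\mathcal C<T$, the output is $(T-\mathcal C)$-blind, and (10) gives
$$
f(\hat x)\ge\Delta(T-\mathcal C)-4\gamma R\bar G .
$$
If $\mathcal C\ge T$, the same inequality holds because $\Delta(T-\mathcal C)=0$. Outside $E$, we use $f\ge0$ and $\Delta\le R\bar G$. Averaging over $\pi$ and the seed yields
$$
\mathbb E[f(\hat x)-f(x^*)]\ge\mathbb E[\Delta(T-\mathcal C)]-R\bar G(4\gamma+\beta).
$$
Choose $\gamma$ small and then $d$ large, so that the last term is at most $\xi$. Neither choice depends on the algorithm. ∎

## Appendix C. Hard Budgets

We prove Theorem 4.7. Write $K=\mathcal K_{\rm SGD}(\epsilon)$.

**Lower bound.** Suppose that an $\epsilon$-accurate algorithm has $\mathcal C\le B$ almost surely on every instance. Apply Theorem 4.5 with $T=B+c_{\max}$ and $h(s)=R^2(s_+/T)^\alpha$, where $\alpha>1$. Since $h'(s)>h'(s-c_i)$ for $s>0$, each $\delta_i$ is strictly increasing. We have $T-\mathcal C\ge c_{\max}$, so letting $\xi\downarrow0$ gives
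$$
\epsilon\ge\Delta(c_{\max})=\frac{R}{T^{\alpha/2}}\sum_ia_i\sqrt{c_{\max}^\alpha-(c_{\max}-c_i)^\alpha}.
$$
As $\alpha\downarrow1$, the right side tends to $RA/\sqrt{B+c_{\max}}$. Hence $B\ge K-c_{\max}$.

**Upper bound.** Let $B=K+c_{\max}$ and $p_i^*\propto G_i/\sqrt{c_i}$. Put $C=\sum_ip_i^*c_i$ and $S=\sum_ia_i^2/p_i^*$, so that $SC=A^2$. Draw $i_1,i_2,\dots$ independently from $p^*$, and define
$$
z_1=x_0,\qquad z_{t+1}=\Pi_{\mathcal X}\Big(z_t-\frac{\eta\,g_{i_t}(z_t)}{np^*_{i_t}}\Big),\qquad\eta=R\sqrt{\frac{C}{S(B+c_{\max})}} .
$$
Let $\tau$ be the first $t$ with $c_{i_1}+\dots+c_{i_t}>B$. This stopping time is bounded. The algorithm makes only the first $\tau-1$ queries, so it spends at most $B$. It outputs the average of $z_1,\dots,z_\tau$ with weights proportional to $c_{i_1},\dots,c_{i_\tau}$.

The point $z_t$ and the event $\{t\le\tau\}$ are determined by $i_1,\dots,i_{t-1}$. The weights sum to more than $B$, and the errors are nonnegative. By convexity,
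$$
\mathbb E[f(\hat x)-f(x^*)]\le\frac1B\,\mathbb E\sum_{t\le\tau}c_{i_t}\big(f(z_t)-f(x^*)\big)=\frac CB\,\mathbb E\sum_{t\le\tau}\big(f(z_t)-f(x^*)\big).
$$
Given $i_1,\dots,i_{t-1}$, the conditional expectation of $\|z_{t+1}-x^*\|^2$ is at most
$$
\|z_t-x^*\|^2-2\eta\big(f(z_t)-f(x^*)\big)+\eta^2S.
$$
Summing over $t\le\tau$ and taking expectations gives
$$
\mathbb E\sum_{t\le\tau}\big(f(z_t)-f(x^*)\big)\le\frac{R^2}{2\eta}+\frac{\eta S}{2}\,\mathbb E[\tau].
$$
By Wald's identity, $C\,\mathbb E[\tau]=\mathbb E\sum_{t\le\tau}c_{i_t}\le B+c_{\max}$. Therefore
$$
\mathbb E[f(\hat x)-f(x^*)]\le\frac{RA\sqrt{B+c_{\max}}}{B}=\epsilon\,\frac{\sqrt{K(K+2c_{\max})}}{K+c_{\max}}\le\epsilon .
$$
This shows that $\mathcal K^{\rm hard}(\epsilon)\le K+c_{\max}$. ∎
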